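# A SHORT PROOF OF THE BOROVKOVA–BURTON–DEHLING INVARIANCE PRINCIPLE FOR $U$-PROCESSES, WITH AN APPLICATION TO DIMENSION ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the invariance principle of Borovkova, Burton and Dehling for $U$-processes of 1-approximating functionals of an absolutely regular process. As in their theorem, the kernels are bounded, increasing in a real parameter, and uniformly 1-continuous with modulus $\phi$. The dependence is handled by a single coupling lemma. Two counting arguments then reduce the theorem to Lyapunov's central limit theorem and Kolmogorov's tightness criterion. Of the other original assumptions, we need only continuity of the limiting $U$-distribution function and the rate $\beta_k+\sqrt{a_k}+\phi(\sqrt{2a_k})=O(k^{-p})$ for some $p>3$. Here $\beta_k$ are the mixing coefficients and $a_k$ the approximation constants.

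## 1. INTRODUCTION

We begin by recalling the setting and the theorem to be proved. We then compare our argument with the earlier ones.

**1.1. Functionals of absolutely regular processes.**

**Definition 1.1.** Let $(Z_n)_{n\in\mathbf Z}$ be a real-valued stationary process.

(i) Take the total variation norm of the difference between the joint law of $(Z_1,\dots,Z_n)$ and $(Z_{n+k},Z_{n+k+1},\dots)$ and the product of their laws. Let $\beta_k$ be its supremum over $n$. The process is *absolutely regular* if $\beta_k\to0$.

(ii) A real-valued process $X_n=f((Z_{n+k})_{k\in\mathbf Z})$, with $f$ measurable, is a *1-approximating functional* with constants $a_k\to0$ if
$$E\,|X_0-E(X_0\mid Z_{-k},\dots,Z_k)|\le a_k,\qquad k\ge0 .$$
We write $F$ for the law of $X_0$.

**Example 1.1.** Let the $Z_n$ be independent and uniform on $\{0,1\}$, and put $X_n=2\sum_{k\ge0}3^{-k-1}Z_{n+k}$. Then $\beta_k=0$ for $k\ge1$, we may take $a_k=3^{-k}$, and $F$ is the Cantor distribution. The sequence $(X_n)$ is almost surely an orbit of $x\mapsto 3x \pmod 1$, so it is not itself absolutely regular.

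**1.2. $U$-processes.** Let $h(x,y,t)$, $0\le t\le1$, be kernels that are measurable and symmetric in $(x,y)$. We impose the following conditions, taken from [5].

- **(A1)** $0\le h(x,y,t)\le1$ and $h(x,y,0)=0$.
- **(A2)** $h(x,y,t)$ is non-decreasing in $t$.
- **(A3)** The kernels are *uniformly 1-continuous*. That is, there is a function $\phi$, with $\phi(\epsilon)\to0$ as $\epsilon\to0$, such that for all $t$ and all $\epsilon>0$
$$E\big(|h(X,Y,t)-h(X',Y,t)|\,1_{\{|X-X'|\le\epsilon\}}\big)\le\phi(\epsilon)$$
whenever $X,X',Y$ each have law $F$ and the pair $(X,Y)$ is *admissible*. Admissible means that its law is $F\times F$ or the law of $(X_0,X_k)$ for some $k\ge1$.

We put $\phi(0)=0$, so that (A3) also holds for $\epsilon=0$. For $n\geq2$ define
$$U_n(t)=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j,t),\qquad U(t)=\iint h(x,y,t)\,dF(x)\,dF(y).$$
The *$U$-process* is $W_n(t)=\sqrt n\,(U_n(t)-U(t))$. As in [5], we regard it as a random element of $D[0,1]$. This presupposes right-continuous paths, a property that plays no other role below. Finally, let
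$$g_t(x)=\int h(x,y,t)\,dF(y)-U(t),\qquad \Gamma(s,t)=4\sum_{k\in\mathbf Z}E\big(g_s(X_0)g_t(X_k)\big).\tag{1.1}$$

The main result of [5] reads as follows.

**Theorem 1** (Borovkova, Burton and Dehling [5, Theorem 9]). *Let $(X_n)$ be a 1-approximating functional of an absolutely regular process, and let (A1)–(A3) hold. Assume also:*

*(a) $U$ is Lipschitz continuous;*

*(b) for some $0<\delta<1$,*
$$\sum_k k^2\Big(\beta_k^{\delta/(2+\delta)}+a_k^{\delta/(2+2\delta)}+\phi(\sqrt{2a_k})^{\delta/(1+\delta)}\Big)<\infty;$$

*(c) the functions $t\mapsto Eh(X_0,X_k,t)$, $k\ge1$, have a common Lipschitz constant;*

*(d) $\sum_k k^2(\alpha_k+\beta_k)^{1/2}<\infty$ and $\sum_k k^5\phi(\sqrt{\alpha_k})<\infty$.*

*Then the series in (1.1) converges absolutely, and $W_n$ converges weakly in $D[0,1]$ to a centered Gaussian process with covariance $\Gamma$ and almost surely continuous paths.*

In [5] the symbol $\alpha_k$ stands both for $a_k$ and for $(2\sum_{l\ge k}a_l)^{1/2}$. Either reading may be taken in (d), since we use neither (c) nor (d). We prove the conclusion (Theorem 2 in Section 4) assuming only (A1)–(A3), continuity of $U$, and
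$$\beta_k+\sqrt{a_k}+\phi(\sqrt{2a_k})=O(k^{-p})\quad\text{for some }p>3.\tag{1.2}$$

**1.3. Earlier work.** Arcones and Yu [1] treated $U$-processes of absolutely regular observations. Denker and Keller [7] treated single $U$-statistics of functionals. The proof of Theorem 1 in [5] develops several couplings, a series of correlation inequalities, and a continuity condition for functions of several variables. It then proves an invariance principle for the linear term of the Hoeffding decomposition. The degenerate term is controlled by a bound on its increments and a chaining lemma.

The closest later work is that of Wendler [12]. Under a different continuity condition and faster rates, he obtains an almost sure invariance principle, which is a stronger conclusion than ours. His Lemma 3.4 avoids chaining in $t$ by summing a pointwise second moment bound over a grid. We borrow this idea, and also his use of a change of parameter when $U$ is only continuous. For the linear term he adapts the strong approximation theorem of Berkes and Philipp [3]. His moment bounds come from [6] and [11], where they are derived from the couplings and correlation inequalities of [5]. Inserting his grid into the original proof would likewise leave that machinery in place.

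Three choices allow us to dispense with it.

1. We make all separated groups of observations independent at once, and measure the error in $L_1$, one coordinate at a time. Products of bounded factors then need no correlation inequalities of their own.
2. We discard pairs of nearby indices before taking moments of the degenerate term. Every remaining kernel links two different groups, and there (A3) applies as it stands.
3. We prove tightness only for a polygon, to which Kolmogorov's criterion applies directly. The passage from the grid to $[0,1]$ is made once, for $W_n$ itself, rather than separately for the two Hoeffding terms.

The individual devices have known origins. Lemma 2.1 is a coordinatewise variant of the block coupling in [5, Theorem 3], whose antecedents include Berbee [2]; for its total variation step see Eberlein [9]. The count in Lemma 2.2 is the classical one of Billingsley [4, §22], in the form used by Doukhan and Louhichi [8]. The count in Lemma 2.3 goes back to Yoshihara [13], and Section 3.1 uses Bernstein's blocks. All of these steps are proved below, and we quote no limit theorem or moment inequality for dependent variables.

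## 2. BASIC INEQUALITIES

This section contains the coupling lemma and the two moment bounds that follow from it. Throughout Sections 2–4 we assume (A1)–(A3) and (1.2). The letter $C$ denotes constants that depend only on the process and the family of kernels.

Put $J_t(x,y)=h(x,y,t)-g_t(x)-g_t(y)-U(t)$. Then $|g_t|\le1$, $|J_t|\le2$, $\int g_t\,dF=0$, and $\int J_t(x,y)\,dF(y)=0$ for every $x$. Hoeffding's decomposition [10] is the identity
$$W_n(t)=L_n(t)+\frac{2}{\sqrt n\,(n-1)}\sum_{1\le i<j\le n}J_t(X_i,X_j),\qquad L_n(t)=\frac2{\sqrt n}\sum_{i=1}^ng_t(X_i).\tag{2.1}$$

**2.1. A coupling lemma.** For a set $I$ of integers we write $X_I=(X_i)_{i\in I}$.

**Lemma 2.1.** *Let $I_1,\dots,I_q$ be finite non-empty sets of integers, called groups, with union $I$. Suppose that $\min I_{\nu+1}-\max I_\nu\ge r\ge1$ for all $\nu<q$. Then $X_I$ can be realized jointly with a vector $X'_I$ such that, for all $t$:*

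*(i) $X'_{I_1},\dots,X'_{I_q}$ are independent, and $X'_{I_\nu}$ has the law of $X_{I_\nu}$;*

*(ii) $E|g_t(X_i)-g_t(X'_i)|\le Cqr^{-p}$ for $i\in I$;*

*(iii) $E|J_t(X_i,X_j)-J_t(X'_i,X'_j)|\le Cqr^{-p}$ if $i$ and $j$ lie in different groups.*

*Proof.* If $r<3$, any $X'_I$ satisfying (i) will do. Otherwise put $m=\lfloor r/3\rfloor$ and $\epsilon=\sqrt{2a_m}$, and consider the windows
$$V_\nu=(Z_k:\ \min I_\nu-m\le k\le\max I_\nu+m).$$
Successive windows are at least $m$ apart. Splitting them off one at a time shows that the law of $V=(V_1,\dots,V_q)$ is within $q\beta_m$, in total variation, of the product of the laws of the $V_\nu$. A maximal coupling therefore gives a vector $V'$ with this product law and $P(V\ne V')\le q\beta_m$.

Given $(V,V')$, make the following draws independently. Draw $X_I$ from its conditional law given $V$. For each $\nu$, draw $X'_{I_\nu}$ from the conditional law of $X_{I_\nu}$ given $V_\nu=v$, evaluated at $v=V'_\nu$. Then $(V,X_I)$ has its original law. The pairs $(V'_\nu,X'_{I_\nu})$ are independent and have the laws of the pairs $(V_\nu,X_{I_\nu})$. This proves (i).

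Let $i\in I_\nu$. By 1-approximation there is a function $f_i$ with
$$E|X'_i-f_i(V'_\nu)|=E|X_i-f_i(V_\nu)|\le a_m .$$
Hence $E(|X_i-X'_i|1_{\{V=V'\}})\le\epsilon^2$, and Markov's inequality gives
$$P(|X_i-X'_i|>\epsilon)\le\epsilon+q\beta_m.\tag{2.2}$$
Suppose that $(X,X')$ is $(X_i,X'_i)$ or $(X'_i,X_i)$, and that $(X,Y)$ is admissible. By (A1), (A3), (2.2) and (1.2),
$$E|h(X,Y,t)-h(X',Y,t)|\le\phi(\epsilon)+\epsilon+q\beta_m\le Cqr^{-p}.\tag{2.3}$$
Taking $Y$ independent of $(X_i,X'_i)$ and integrating it out yields (ii).

Now let $i<j$ lie in different groups. The pair $(X_i,X_j)$ is admissible, so (2.3) lets us replace $h(X_i,X_j,t)$ by $h(X'_i,X_j,t)$. The pair $(X'_j,X'_i)$ has law $F\times F$, so (2.3) also lets us replace $h(X'_j,X'_i,t)$ by $h(X_j,X'_i,t)$. By symmetry of $h$,
$$E|h(X_i,X_j,t)-h(X'_i,X'_j,t)|\le Cqr^{-p}.$$
Together with (ii), this proves (iii). $\square$

We apply the lemma to products of at most four bounded factors by replacing one factor at a time. For instance, the groups $\{0\}$ and $\{k\}$ give
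$$|E(g_s(X_0)g_t(X_k))|\le C(|k|+1)^{-p},\tag{2.4}$$
the case $k=0$ being trivial. So the series in (1.1) converges absolutely, and
$$E(L_n(s)L_n(t))=4\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)E(g_s(X_0)g_t(X_k))\longrightarrow\Gamma(s,t).\tag{2.5}$$

**2.2. Moment inequalities.** An ordered quadruple $i_1\le i_2\le i_3\le i_4$ has three *gaps* $i_{\nu+1}-i_\nu$. We call the first and the last its *outer* gaps.

**Lemma 2.2.** *For $s\le t$,*
$$E(L_n(t)-L_n(s))^4\le C\big((U(t)-U(s))^{4/3}+n^{-1}\big).$$

*Proof.* Put $\eta=U(t)-U(s)$ and $Y_i=g_t(X_i)-g_s(X_i)$. By (A1) and (A2), $Y_i+\eta$ takes values in $[0,1]$ and has mean $\eta$. Thus $|Y_i|\le1$ and $E|Y_i|\le2\eta$. With (2.4) we get
$$\sum_{k\ge0}|E(Y_0Y_k)|\le C\sum_{k\ge1}\min(\eta,k^{-3})\le C\eta^{2/3}.$$

If the largest gap of $i_1\le i_2\le i_3\le i_4$ is $r$, then
$$|E(Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4})|\le|E(Y_{i_1}Y_{i_2})|\,|E(Y_{i_3}Y_{i_4})|+C(r+1)^{-p}.$$
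This is trivial for $r=0$. For $r\ge1$, cut the quadruple into two groups at a largest gap and apply Lemma 2.1. The primed product has mean $0$ if the gap is an outer one, and mean $E(Y_{i_1}Y_{i_2})E(Y_{i_3}Y_{i_4})$ otherwise.

At most $3n(r+1)^2$ ordered quadruples in $\{1,\dots,n\}$ have largest gap $r$. Therefore
$$E\Big(\sum_{i=1}^nY_i\Big)^4\le C(n\eta^{2/3})^2+Cn\sum_{r\ge0}(r+1)^{2-p},$$
and the last series converges because $p>3$. $\square$

**Lemma 2.3.** *Let $M\ge1$ be an integer, and let $Q_n(t)$ be the sum of $J_t(X_i,X_j)$ over all $1\le i<j\le n$ with $j-i\ge3M$. Then*
$$E\,Q_n(t)^2\le C(n^2+n^4M^{-p}).$$

*Proof.* Consider a term $E(J_t(X_i,X_j)J_t(X_k,X_l))$ in the expansion of the square. Order its four indices, and let $r$ be the larger outer gap. If $r\ge1$, cut the quadruple into groups at every gap of length at least $\min(r,M)$.

At most three gaps lie between $i$ and $j$, so one of them has length at least $M$. Hence $i$ and $j$ fall into different groups, and so do $k$ and $l$. Lemma 2.1(iii) thus applies to both factors.

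Moreover, the smallest or the largest index occurs only once and forms a group by itself. Its primed variable has law $F$ and is independent of the others. Integrating it out shows that the primed product has mean $0$. Consequently
$$|E(J_t(X_i,X_j)J_t(X_k,X_l))|\le C\min(r,M)^{-p}\le C\big((r+1)^{-p}+M^{-p}\big).$$
The final bound also holds for $r=0$.

An ordered quadruple is determined by its extreme indices and its outer gaps. So at most $24n^2(2r+1)$ terms have a given value of $r$, and there are at most $n^4$ terms in all. Summing proves the lemma. $\square$

## 3. EMPIRICAL PROCESS CLT

We now turn to the linear term $L_n$. We first identify its finite-dimensional limits, and then prove weak convergence of a polygonal version.

**3.1. Central limit theorem for partial sums.**

**Proposition 3.1.** *The finite-dimensional distributions of $L_n$ converge to centered normal laws with covariance $\Gamma$.*

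*Proof.* For large $n$ put $q=\lceil\log n\rceil$, $r=\lceil n^{1/4}\rceil$ and $\ell=\lfloor n/q\rfloor-r$. Take the groups
$$I_\nu=(\nu-1)(\ell+r)+\{1,\dots,\ell\},\qquad 1\le\nu\le q.$$
They cover all but at most $q(r+1)$ of the indices $1,\dots,n$. Deleting the uncovered indices changes $L_n(t)$ by at most $2q(r+1)/\sqrt n\to0$. Replacing the remaining $X_i$ by the $X'_i$ of Lemma 2.1 causes an $L_1$-error of at most $Cq\sqrt n\,r^{-p}\to0$.

What is left is a sum of $q$ independent copies of the process $\sqrt{\ell/n}\,L_\ell$. Since $\ell\to\infty$ and $q\ell/n\to1$, its covariance tends to $\Gamma$ by (2.5). Since $L_\ell(0)=0$, Lemma 2.2 gives
$$q\,(\ell/n)^2\,EL_\ell(t)^4\le C/q\to0.$$
Lyapunov's theorem and the Cramér–Wold device complete the proof. (A linear combination with limiting variance $0$ tends to $0$ in $L_2$.) $\square$

**3.2. Polygonal interpolation.** Put $N=\lceil\sqrt n\log n\rceil$ and $t_j=j/N$ for $0\le j\le N$. Let $\tilde L_n$ agree with $L_n$ at the points $t_j$ and be linear between them.

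We use Kolmogorov's criterion in the following form [4, Theorem 12.3]. Random elements $\xi_n$ of $C[0,1]$ with $\xi_n(0)=0$ form a tight sequence if $E|\xi_n(t)-\xi_n(s)|^4\le C|t-s|^{4/3}$ for all $n,s,t$.

**Proposition 3.2.** *If $U$ is Lipschitz continuous, then $\tilde L_n$ converges weakly in $C[0,1]$ to a centered Gaussian process $W$ with covariance $\Gamma$.*

*Proof.* As $n^{-1}\le CN^{-4/3}$, Lemma 2.2 gives
$$\|L_n(t)-L_n(s)\|_4\le C\max(|t-s|,N^{-1})^{1/3},\qquad s,t\in[0,1].\tag{3.1}$$
We claim that $\|\tilde L_n(t)-\tilde L_n(s)\|_4\le C|t-s|^{1/3}$. For grid points this follows from (3.1). For $s,t$ in one cell, linearity gives the bound $CN|t-s|\,N^{-1/3}\le C|t-s|^{1/3}$. Every interval is a union of at most three adjacent intervals of these two kinds, which proves the claim. Hence $(\tilde L_n)$ is tight.

The value $\tilde L_n(t)$ is a convex combination of the values of $L_n$ at the neighboring grid points. So (3.1) also gives $\|\tilde L_n(t)-L_n(t)\|_4\le CN^{-1/3}\to0$, and Proposition 3.1 identifies the limit. $\square$

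## 4. $U$-PROCESSES

In this section we prove the invariance principle by comparing $W_n$ with $\tilde L_n$ in the supremum norm.

**Theorem 2.** *Let $(X_n)$ be a 1-approximating functional of an absolutely regular process. Suppose that (A1)–(A3) and (1.2) hold and that $U$ is continuous. Then the series in (1.1) converges absolutely, and $W_n$ converges weakly in $D[0,1]$ to a centered Gaussian process with covariance $\Gamma$ and almost surely continuous paths.*

*Proof.* Absolute convergence follows from (2.4). Assume first that $U$ is Lipschitz continuous.

We start on the grid. Take $M=\lceil\sqrt n/\log n\rceil$ in Lemma 2.3. At most $3Mn$ pairs in (2.1) have $j-i<3M$, so
$$\Delta_n:=\max_{0\le j\le N}|W_n(t_j)-L_n(t_j)|\le\frac{CM}{\sqrt n}+\frac C{n^{3/2}}\max_{0\le j\le N}|Q_n(t_j)|.$$
The first term tends to $0$. Bounding the maximum of squares by their sum, we see that the second term has second moment at most
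$$CN\big(n^{-1}+nM^{-p}\big)\le C\big(n^{-1/2}\log n+n^{(3-p)/2}(\log n)^{p+1}\big)\to0.$$
Thus $\Delta_n\to0$ in probability.

Next let $t_{j-1}\le t\le t_j$. Since $U_n$ is non-decreasing and $U$ is Lipschitz continuous,
$$W_n(t_{j-1})-C\sqrt n/N\le W_n(t)\le W_n(t_j)+C\sqrt n/N.$$
Also, $\tilde L_n(t)$ lies between $L_n(t_{j-1})$ and $L_n(t_j)$. Hence
$$\sup_{0\le t\le1}|W_n(t)-\tilde L_n(t)|\le\Delta_n+\max_{1\le j\le N}|L_n(t_j)-L_n(t_{j-1})|+\frac{C\sqrt n}N.$$
By (3.1), the middle term has fourth moment at most $CN\cdot N^{-4/3}$. All three terms therefore tend to $0$ in probability. The Skorohod distance is bounded by the uniform distance, so Proposition 3.2 and Slutsky's lemma [4, Theorem 4.1] show that $W_n$ converges weakly to $W$ in $D[0,1]$.

If $U$ is only continuous, let $\tau(t)=(t+U(t))/(1+U(1))$, an increasing homeomorphism of $[0,1]$. The kernels $h(x,y,\tau^{-1}(t))$ satisfy (A1)–(A3) with the same $\phi$, and $U\circ\tau^{-1}$ has Lipschitz constant at most $2$. So the theorem holds for $W_n\circ\tau^{-1}$. It follows for $W_n$ because $w\mapsto w\circ\tau$ is continuous on $D[0,1]$. $\square$

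*Proof of Theorem 1.* By (a), $U$ is continuous. The terms of the series in (b) are bounded, so
$$\beta_k=O\big(k^{-2(2+\delta)/\delta}\big),\qquad \sqrt{a_k}+\phi(\sqrt{2a_k})=O\big(k^{-2(1+\delta)/\delta}\big).$$
Since $\delta<1$, condition (1.2) holds with $p=4$, and Theorem 2 applies. $\square$

## 5. APPLICATION TO DIMENSION ESTIMATION

We close with the kernels $h(x,y,t)=1_{\{\|x-y\|\le t\}}$, $t\in\mathbf R$, on $\mathbf R^d$. Here $U$ is the correlation integral and $U_n$ its sample version, from which the correlation dimension is estimated.

In [5, Section 6] the hypotheses of Theorem 1 are checked by studying the law of $\|X_0-X_k\|$ for every $k$. The variation condition of Denker and Keller [7] involves only $F\times F$, and Wendler [12] notes that it holds for these kernels when $U$ is Lipschitz continuous. The same observation fits directly into Lemma 2.1, and allows a Hölder condition.

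**Corollary 5.1.** *Let $(X_n)$ be an $\mathbf R^d$-valued 1-approximating functional of an absolutely regular process, with $\|\cdot\|$ replacing the absolute value in Definition 1.1. Suppose that the correlation integral $U$ is Hölder continuous on $\mathbf R$ with exponent $\gamma\in(0,1]$, and that $\beta_k+a_k^{\gamma/2}=O(k^{-p})$ for some $p>3$. Then, for every $r_0>0$, $\sqrt n\,(U_n-U)$ converges weakly in $D[0,r_0]$ to a continuous centered Gaussian process with covariance $\Gamma$.*

*Proof.* Conditions (A1) and (A2) hold once the parameter interval $[-1,r_0]$ is rescaled to $[0,1]$. Conditions (A3) and (1.2) were used only to obtain Lemma 2.1(ii) and (iii) with some $p>3$. We verify these two statements directly.

The construction of the coupling and the bound (2.2) carry over to $\mathbf R^d$ unchanged. Let $i,j$ lie in different groups, and suppose that $\|X_i-X'_i\|\le\epsilon$ and $\|X_j-X'_j\|\le\epsilon$. Then $h(X_i,X_j,t)$ and $h(X'_i,X'_j,t)$ can differ only if
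$$t-2\epsilon<\|X'_i-X'_j\|\le t+2\epsilon .$$
As $X'_i$ and $X'_j$ are independent, this event has probability $U(t+2\epsilon)-U(t-2\epsilon)\le C\epsilon^\gamma$. Thus
$$E|h(X_i,X_j,t)-h(X'_i,X'_j,t)|\le C\epsilon^\gamma+2(\epsilon+q\beta_m)\le Cqr^{-p}.$$
The same argument, with $X_j$ and $X'_j$ both replaced by one independent variable of law $F$, gives (ii). Then (iii) follows as before.

The rest of the proof of Theorem 2 applies unchanged. Since the limit has continuous paths, we may restrict the processes to $[0,r_0]$. $\square$

**Example 5.1.** In Example 1.1 the distribution function of $X_0$ is Hölder continuous with exponent $\log2/\log3$, and hence so is $U$. Corollary 5.1 therefore applies. Theorem 1 does not: we have $U(0)=0$ and $U(3^{-k})\ge2^{-k}$, so $U$ is not Lipschitz continuous.
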